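\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark*}{Remark}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\newcommand{\Err}{\mathrm{Err}}

\title{Approximate and Regularized Modified Policy Iteration\\ Forget Errors at Rate $\gamma^m$ after a Bounded Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized modified policy iteration (MPI) alternates a smoothed greedy step with $m$ evaluation sweeps. Smirnova and Dohmatob showed that its distance to the unregularized optimum follows the regularization weight when that weight decays more slowly than $\gamma^N$, where $\gamma$ is the discount factor and $N$ the number of iterations. Their guarantee never falls below order $\gamma^N$, whatever $m$ is. We prove that on every finite Markov decision process the threshold is $\gamma^{mN}$. This follows from a global, finite-time error propagation bound for approximate MPI: the weight of an error shrinks by $\gamma$ per iteration for $K$ iterations, and by $\gamma^m$ per iteration afterwards. With $H=1/(1-\gamma)$, the delay satisfies $K=\cO(|\cS||\cA|H\log(2H))$ for all rewards, transitions, errors, initial values and depths $m$. The exponent is optimal, and for a bounded number of actions the delay is optimal up to a logarithm. On fixed state and action sets we reduce the delay to $\cO(1+H\log(2H)/m)$. For the entropy regularizer we also find the exact order of the error under slow schedules. When optimal actions are unique, a temperature proportional to $1/N$ already gives linear convergence.
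\end{abstract}

\section{Introduction}

Entropy regularization replaces the greedy step of dynamic programming by a smooth one. It underlies soft value iteration and soft actor-critic~\cite{haarnoja17,haarnoja18}, and the regularized MPI scheme of Geist et al.~\cite{geist} is a common model for these methods. A fixed regularizer biases the solution, so its weight $\lambda_t$ is often lowered during the run.

Smirnova and Dohmatob~\cite{sd} analysed this procedure by treating the regularizer as an error in approximate MPI. In their bound, an error made $k$ iterations ago has weight proportional to $\gamma^k$. This gives the rate $\cO(\lambda_N)$ for schedules with decay ratio above $\gamma$, and $\cO(\gamma^N)$ for schedules with ratio below $\gamma$. The number $m$ of evaluation sweeps affects neither the threshold nor the rates. That feature comes from the error propagation bound of Scherrer et al.~\cite{ampi}, which is tight for every $m$ on an infinite chain~\cite{lesner}.

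A benefit of extra sweeps is known near the solution. Exact MPI~\cite{ps,puterman} and MPI with a fixed regularizer~\cite{li} have asymptotic rate $\gamma^m$. Such results apply once the iterates enter a neighbourhood determined by the smallest action gap or by the strength of the regularizer. The gap can be arbitrarily small on problems of fixed size, and the strength tends to zero under annealing. We give a bound that needs no such neighbourhood and allows errors of any size.

\subsection{Summary of main contributions}

Write $H=1/(1-\gamma)$.
\begin{itemize}
\item[(1)] For approximate MPI we replace the weight $\gamma^k$ by $\gamma^{k+(m-1)(k-K)_+}$, where $K=\cO(|\cS||\cA|H\log(2H))$ (Theorem~\ref{thm:ampi}).
\item[(2)] For regularized MPI, under the assumption on the regularizers made in~\cite{sd}, the threshold between slow and linear convergence moves from $\gamma$ to $\gamma^m$. For $m=\infty$ the bound involves only the last $K+1$ regularization weights (Theorem~\ref{thm:reg}).
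\item[(3)] On fixed state and action sets the delay can be lowered to $\cO(1+H\log(2H)/m)$, at the price of a factor $\cO(H^3)$ on the errors (Theorem~\ref{thm:fixed}).
\item[(4)] For the entropy we give matching upper and lower bounds in the slow regime on every finite problem (Theorem~\ref{thm:entropy}).
\item[(5)] We show that the exponent in (1) and (2) is optimal and that the delay is nearly so (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Paper organisation.} Section~\ref{sec:prelim} defines the schemes. Section~\ref{sec:main} states results (1)--(4), and Section~\ref{sec:lower} states (5). Section~\ref{sec:related} compares them with earlier work. All proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations and terminology}

A Markov decision process (MDP) has a measurable state space $\cS$, a finite action set $\cA$, transition laws $P_{sa}$, a bounded reward $r$ and a discount factor $\gamma\in(0,1)$. It is \emph{finite} if $\cS$ is finite. Functions on $\cS$ are bounded and measurable, $\|\cdot\|$ is the supremum norm, and inequalities are pointwise. Scalars are identified with constant functions.

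For a stationary, possibly stochastic policy $\pi$, let $r^\pi$ and $P^\pi$ be the averages of $r$ and $P$ under $\pi$. The Bellman operators are $\cT^\pi V=r^\pi+\gamma P^\pi V$ and $\cT^*V=\max_\pi\cT^\pi V$, with fixed points $V^\pi$ and $V^*$. The \emph{gap} of an action is
\[
g(s,a):=V^*(s)-r(s,a)-\gamma P_{sa}V^*\ge0 .
\]
Round each positive gap up to an integer power of two. We call the resulting numbers the \emph{gap scales}, and write $d$ for how many distinct ones there are. On a finite MDP,
\[
d\le|\cS|(|\cA|-1).
\]
On a general state space, $d$ is finite whenever the positive gaps are bounded away from zero.

\subsection{Modified policy-iteration schemes}

Fix $m\in\{1,2,\dots,\infty\}$ and put $q:=\gamma^m$. For $m=\infty$ we use $q=0$, $(\gamma P^\pi)^m=0$ and $(\cT^\pi)^mV=V^\pi$. Throughout, $0^0=1$.

\paragraph{Approximate MPI (AMPI)~\cite{ampi}.} Starting from any $V_0$, the iterates satisfy
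\begin{equation}\label{eq:ampi}
\cT^{\pi_{t+1}}V_t\ge\cT^*V_t-\epsilon'_{t+1},\qquad
V_{t+1}=(\cT^{\pi_{t+1}})^mV_t+\epsilon_{t+1}.
\end{equation}
Exact MPI has $\epsilon_t=\epsilon'_t=0$. It is value iteration for $m=1$ and policy iteration for $m=\infty$. We measure the errors of iteration $t$ by
\[
\delta_t:=\|(I-\gamma P^{\pi_t})\epsilon_t\|+\|\epsilon'_t\|\le2\|\epsilon_t\|+\|\epsilon'_t\| .
\]

\paragraph{Regularized MPI (reg-MPI)~\cite{geist}.} Given continuous convex functions $\Omega_t$ on the simplex over $\cA$, put $\cT^\pi_{\Omega_t}V=\cT^\pi V-\Omega_t(\pi)$, where $\Omega_t(\pi)(s)=\Omega_t(\pi(\cdot|s))$. The scheme is
\begin{equation}\label{eq:reg}
\pi_{t+1}\in\operatorname*{arg\,max}_\pi\cT^\pi_{\Omega_t}V_t,\qquad
V_{t+1}=(\cT^{\pi_{t+1}}_{\Omega_t})^mV_t .
\end{equation}

\paragraph{Negative entropy regularizer.} Here $\Omega_t=-\tau_t\mathcal H$, where $\mathcal H$ is the Shannon entropy and $\tau_t>0$ is the temperature. Then $\pi_{t+1}(a|s)$ is proportional to $\exp((r(s,a)+\gamma P_{sa}V_t)/\tau_t)$.

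\section{Error analysis and convergence rates}\label{sec:main}

Our upper bounds control both the value iterate and the unregularized return of the current policy. For $N\ge1$ put
\[
\Err_N:=\max\{\|V_N-V^*\|,\ \|V^{\pi_N}-V^*\|\}.
\]

\subsection{General AMPI algorithms}

For comparison we recall the bound on which~\cite{sd} rests. Our proofs do not use it.

\begin{lemma}[AMPI error propagation~\cite{ampi}]\label{lem:old}
For every $m$, the scheme~\eqref{eq:ampi} satisfies
\[
\|V^{\pi_N}-V^*\|\le2H\gamma^N\|V_0-V^*\|+2H\sum_{t=1}^{N-1}\gamma^{N-t}\|\epsilon_t\|+H\sum_{t=1}^{N}\gamma^{N-t}\|\epsilon'_t\|.
\]
\end{lemma}

Define the \emph{delay} and the weights
\begin{equation}\label{eq:K}
K:=d\left(\lceil\log_{1/\gamma}(16H)\rceil+2\right),\qquad
w_k:=\begin{cases}\gamma^k,&k\le K,\\ \gamma^Kq^{k-K},&k>K.\end{cases}
\end{equation}
We always have $q^k\le w_k\le\gamma^k$. If $d=\infty$ then $w_k=\gamma^k$. On a finite MDP,
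\[
K\le|\cS|(|\cA|-1)\big(H\log(16H)+3\big).
\]

\begin{theorem}[AMPI convergence]\label{thm:ampi}
For every MDP, every $m$, every $V_0$ and all error sequences, the scheme~\eqref{eq:ampi} satisfies, for all $N\ge1$,
\begin{equation}\label{eq:main}
\Err_N\le2H\Big(w_N\|V_0-V^*\|+3\sum_{t=1}^Nw_{N-t}\,\delta_t\Big).
\end{equation}
In particular $\Err_N\to0$ if $\delta_t\to0$. Suppose further that $d<\infty$ and that $\delta_t\le r_t$ for a positive sequence $(r_t)$.
\begin{itemize}
\item[(A)] \textbf{Slow convergence.} If $\liminf r_t/r_{t-1}>\gamma^m$, then $\Err_N=\cO(r_N)$.
\item[(B)] \textbf{(Almost) linear convergence.} If $m<\infty$, then
\[
\Err_N=\cO\Big(\gamma^{mN}\Big(1+\sum_{t=1}^N\gamma^{-mt}r_t\Big)\Big).
\]
\item[(C)] \textbf{Finite memory.} If $m=\infty$ and $N>K$, then $\Err_N\le6H\sum_{k=0}^K\gamma^kr_{N-k}$.
\end{itemize}
\end{theorem}

The proof rests on the following observation. An action with gap $g$ can slow the algorithm only while the current error lies roughly between $g$ and $Hg$. Below that range the greedy step rejects the action. Above it, playing the action forever would cost less than the current error. At rate $\gamma$ the range is crossed in about $\log_{1/\gamma}H$ iterations, and there are $d$ ranges. New errors can push the iterates back through a range any number of times, so the proof accounts for the ranges backwards from time $N$.

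\subsection{Regularized MPI algorithms}

\begin{theorem}[Reg-MPI convergence]\label{thm:reg}
Suppose that $\sup_\pi\|\Omega_t(\pi)\|\le\lambda_t$ for a positive sequence $(\lambda_t)$. Then the scheme~\eqref{eq:reg} is an instance of~\eqref{eq:ampi} with $\delta_{t+1}\le4\lambda_t$, and for all $N\ge1$,
\begin{equation}\label{eq:regbound}
\Err_N\le2H\Big(w_N\|V_0-V^*\|+12\sum_{t=0}^{N-1}w_{N-1-t}\,\lambda_t\Big).
\end{equation}
If $d<\infty$, and in particular on every finite MDP, the following hold.
\begin{itemize}
\item[(A)] \textbf{Slow convergence.} If $\liminf\lambda_t/\lambda_{t-1}>\gamma^m$, then $\Err_N=\cO(\lambda_{N-1})$, and hence $\Err_N=\cO(\lambda_N)$.
\item[(B)] \textbf{(Almost) linear convergence.} If $m<\infty$, then
\[
\Err_N=\cO\Big(\gamma^{mN}\Big(1+\sum_{t=0}^{N-1}\gamma^{-mt}\lambda_t\Big)\Big).
\]
This is $\cO(\gamma^{mN})$ if $\limsup\lambda_t/\lambda_{t-1}<\gamma^m$, and $\cO(N\gamma^{mN})$ if $\lambda_t=\cO(\gamma^{mt})$.
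\item[(C)] \textbf{Finite memory.} If $m=\infty$ and $N>K$, then $\Err_N\le24H\sum_{k=0}^K\gamma^k\lambda_{N-1-k}$.
\end{itemize}
\end{theorem}

\begin{remark*}
Up to the indexing of the sum, the bound of~\cite[Theorem 2]{sd} has the form~\eqref{eq:regbound} with $\gamma^k$ in place of $w_k$ and $1+(1-\gamma^m)H$ in place of $12$. So for $m\ge H$ the constant also improves by a factor of order $H$.
\end{remark*}

\paragraph{Choice of schedule.} Faster annealing continues to help until the decay ratio reaches $\gamma^m$. For example, take $\gamma=0.9$, $m=10$ and $\lambda_t=2^{-t}$. The earlier guarantee is $\cO(0.9^N)$, while Theorem~\ref{thm:reg} gives $\cO(2^{-N})$. For $m=\infty$, a superexponential schedule gives superexponential convergence.

\subsection{Fixed state and action sets}

The delay~\eqref{eq:K} is polynomial in the size of the MDP, but it does not decrease with $m$. If exponential dependence on the size is accepted, the horizon can be divided by $m$.

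\begin{theorem}[A delay that decreases with $m$]\label{thm:fixed}
Consider a finite MDP. Let $j$ be the least positive integer with $q^j\le1/(16H^2)$, and put
\[
K':=d\big(|\cA|^{|\cS|}j+1\big).
\]
Then $j\le1+(H/m)\log(16H^2)$, and the scheme~\eqref{eq:ampi} satisfies, for all $N\ge1$,
\[
\Err_N\le2Hq^{(N-K')_+}\|V_0-V^*\|+24H^4\sum_{t=1}^Nq^{(N-t-K')_+}\delta_t .
\]
The same holds for reg-MPI with $4\lambda_{t-1}$ in place of $\delta_t$.
\end{theorem}

Thus for $m<\infty$ and $\varepsilon\in(0,1)$, exact MPI reaches $\Err_N\le\varepsilon\|V_0-V^*\|$ within
\[
mN\le\log_{1/\gamma}(1/\varepsilon)+\cO\big(m+H\log(2H)\big)
\]
sweeps. The implied constant depends only on $|\cS|$ and $|\cA|$. The first term is the worst-case sweep count of value iteration, yet only one sweep in $m$ needs a maximization.

\subsection{Entropy regularization}

For the entropy, $\lambda_t=\tau_t\log|\cA|$ can greatly overstate the bias. The true order depends on whether optimal actions are tied. Let $\Delta$ be the smallest positive gap, when there is one, and put
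\[
\beta_t:=\begin{cases}\tau_t,&\text{if some state has two optimal actions},\\
\tau_te^{-\Delta/\tau_t},&\text{otherwise.}\end{cases}
\]

\begin{theorem}[Exact order for the entropy]\label{thm:entropy}
Consider a finite MDP with $|\cA|\ge2$, and the scheme~\eqref{eq:reg} with $\Omega_t=-\tau_t\mathcal H$ and $\tau_t\to0$.
\begin{itemize}
\item[(A)] \textbf{Slow convergence.} If $\liminf\beta_t/\beta_{t-1}>\gamma^m$, then $\|V_N-V^*\|=\Theta(\beta_{N-1})$.
\item[(B)] \textbf{Linear convergence.} If $m<\infty$ and $\sum_t\gamma^{-mt}\beta_t<\infty$, then $\|V_N-V^*\|=\cO(\gamma^{mN})$.
\end{itemize}
The constants may depend on the MDP, $m$, $V_0$ and the schedule.
\end{theorem}

Take $\tau_t=c/(t+1)$, for which~\cite{sd} gives $\cO(1/N)$. That order is exact if and only if there is a tie. Without ties, the error is $\Theta(e^{-\Delta N/c}/N)$ when $e^{-\Delta/c}>\gamma^m$, and $\cO(\gamma^{mN})$ when $e^{-\Delta/c}<\gamma^m$.

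\section{Worst-case examples}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\gamma\in(0,1)$.
\begin{itemize}
\item[(A)] \textbf{The exponent.} There is a one-state MDP on which entropy-regularized MPI, with $\lambda_t=\sup_\pi\|\Omega_t(\pi)\|$, satisfies
\[
V_N-V^*=q^N(V_0-V^*)+(1-q)H\sum_{t=0}^{N-1}q^{N-1-t}\lambda_t .
\]
\item[(B)] \textbf{The delay in terms of $d$.} Fix $m$ and integers $d,N\ge1$, and put $n=d\lceil\log_{1/\gamma}H\rceil$. Over finite two-action MDPs with at most $d$ gap scales and initial values with $\|V_0-V^*\|=1$, exact MPI has
\[
\sup\|V_N-V^*\|\ge\gamma^{\min(N,n)}q^{(N-n)_+}.
\]
\item[(C)] \textbf{The delay in terms of $|\cS|$.} For each integer $L\ge1$ there are a deterministic MDP with $3L+3$ states and four actions, and a $V_0$ with $\|V_0-V^*\|=1$, such that exact MPI with $m=2$ satisfies, for all large $N$,
\[
\|V_N-V^*\|\ge\tfrac H4\left(\tfrac43\right)^L\gamma^{2N}.
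\]
\end{itemize}
\end{theorem}

Part (A) attains the rates in Theorem~\ref{thm:reg}(A) and (B). With $m<\infty$ and $\lambda_t=(t+1)q^t$ it gives an error of order $N^2q^N$. A limiting ratio equal to $q$ is therefore not enough for the rate $\cO(Nq^N)$. For $m=1$ this shows that the boundary case of~\cite[Theorem 2]{sd} needs a further hypothesis, such as ours.

Suppose that~\eqref{eq:main} held for some $m\ge2$ with another delay $\tilde K$. Taking $N=n$ in part (B) gives
\[
\tilde K\ge d\lceil\log_{1/\gamma}H\rceil-\frac{\log_{1/\gamma}(2H)}{m-1}.
\]
So, as a function of $d$ and $\gamma$, the delay~\eqref{eq:K} is optimal up to a factor that tends to one as $\gamma\to1$ and $d\to\infty$. The examples in (B) have many states. Part (C) gives $\tilde K\ge\log_{1/\gamma}((4/3)^L/8)$ for $m=2$, which is of order $|\cS|H$ for $\gamma\ge1/2$ and large $L$. With four actions, our bound $\cO(|\cS|H\log(2H))$ is thus optimal up to the logarithm among delays valid for all $m$.

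\section{Related works}\label{sec:related}

The closest work is~\cite{sd}. We take from it the reduction of reg-MPI to AMPI and the classification of schedules by their decay ratio. Theorems~\ref{thm:ampi} and~\ref{thm:reg} improve the rates of its Theorems 1 and 2 whenever $m\ge2$ and $d<\infty$. Pan et al.~\cite{pan} study annealing for value iteration with a Boltzmann operator.

Global bounds for approximate MPI appear in~\cite{ampi,cr,lesner}. Two ingredients of our Lemma~\ref{lem:shift} come from this literature: the shift by a constant that makes MPI monotone (see~\cite{bt,cr}), and the recursion for the Bellman residual, driven by $(I-\gamma P^{\pi_t})\epsilon_t$~\cite{ampi}. The tightness example of Lesner and Scherrer~\cite{lesner} uses errors of constant size, for which our bound has the same order as Lemma~\ref{lem:old}. The chain in Theorem~\ref{thm:lower}(B) adapts that example and~\cite[Example 6.4]{bt}.

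The asymptotic rate $\gamma^m$ is classical for exact MPI~\cite{ps,puterman}. Li et al.~\cite{li} prove it for a fixed strongly convex regularizer, and Yao and Zhang~\cite{yao} give a local, depth-dependent rate in a perturbed utility model. What is new here is that this rate holds globally, under arbitrary errors, after a delay bounded in terms of the size and the discount alone.

The idea that each suboptimal action accounts for $\cO(H\log H)$ iterations comes from the analyses of policy iteration by Ye~\cite{ye}, Hansen et al.~\cite{hmz} and Scherrer~\cite{scherrer16}. With zero errors, the bound~\eqref{eq:main} for $m=\infty$ recovers the order of Scherrer's termination bound. For finite $m$ no such termination bound exists~\cite{fhs}, and~\eqref{eq:main} is a substitute for it. Theorem~\ref{thm:fixed} likewise extends the classical count of deterministic policies. Its pigeonhole step resembles the one used for Simplex-PI in~\cite{scherrer16}. Its dependence on the size cannot be made polynomial, because policy iteration can take exponentially many steps when $\gamma$ is near one~\cite{hdj}.

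At a fixed temperature, errors exponentially small in $1/\tau$ were obtained by Song et al.~\cite{song} for the softmax Bellman operator, and by M\"uller and Cayci~\cite{mc} for the regularized optimal policy. Theorem~\ref{thm:entropy} concerns the value iterates of the annealed algorithm and shows when they keep up with this small bias.

\section{Conclusion}

On a finite MDP, approximate and regularized MPI forget past errors at rate $\gamma^m$ after a delay bounded in terms of the size and the discount. The critical decay ratio for a bounded regularizer is therefore $\gamma^m$. The gain concerns decaying errors and runs longer than the delay. We have not determined the best joint dependence of the delay on $m$ and the size, nor the best power of $H$ in Theorem~\ref{thm:fixed}.

\begin{thebibliography}{99}
\bibitem{haarnoja17} T. Haarnoja, H. Tang, P. Abbeel and S. Levine. Reinforcement learning with deep energy-based policies. \emph{ICML}, 2017.
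\bibitem{haarnoja18} T. Haarnoja, A. Zhou, P. Abbeel and S. Levine. Soft actor-critic: off-policy maximum entropy deep reinforcement learning with a stochastic actor. \emph{ICML}, 2018.
\bibitem{geist} M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.
\bibitem{sd} E. Smirnova and E. Dohmatob. On the convergence of approximate and regularized policy iteration schemes. arXiv:1909.09621, 2019.
\bibitem{ampi} B. Scherrer, M. Ghavamzadeh, V. Gabillon, B. Lesner and M. Geist. Approximate modified policy iteration and its application to the game of Tetris. \emph{JMLR} 16, 2015.
\bibitem{lesner} B. Lesner and B. Scherrer. Tight performance bounds for approximate modified policy iteration with non-stationary policies. arXiv:1304.5610, 2013.
\bibitem{ps} M. L. Puterman and M. C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. \emph{Management Science} 24(11), 1978.
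\bibitem{puterman} M. L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{li} Z. Li, C. Hu, Y. Wang, G. Zhan, J. Li, Y. Lyu and S. E. Li. Bridging the gap between Newton--Raphson method and regularized policy iteration. arXiv:2310.07211.
\bibitem{pan} L. Pan, Q. Cai, Q. Meng, W. Chen, L. Huang and T.-Y. Liu. Reinforcement learning with dynamic Boltzmann softmax updates. arXiv:1903.05926, 2019.
\bibitem{cr} P. G. Canbolat and U. G. Rothblum. (Approximate) iterated successive approximations algorithm for sequential decision processes. \emph{Annals of Operations Research} 208, 2013.
\bibitem{bt} D. P. Bertsekas and J. N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.
\bibitem{yao} R. Yao and K. Zhang. Perturbed utility Markovian traffic equilibrium: theory and computation. arXiv:2607.09568, 2026.
\bibitem{ye} Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. \emph{Mathematics of Operations Research} 36(4), 2011.
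\bibitem{hmz} T. D. Hansen, P. B. Miltersen and U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. \emph{Journal of the ACM} 60(1), 2013.
\bibitem{scherrer16} B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. \emph{Mathematics of Operations Research} 41(3), 2016.
\bibitem{fhs} E. A. Feinberg, J. Huang and B. Scherrer. Modified policy iteration algorithms are not strongly polynomial for discounted dynamic programming. \emph{Operations Research Letters} 42, 429--431, 2014.
\bibitem{hdj} R. Hollanders, J.-C. Delvenne and R. M. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. \emph{IEEE CDC}, 2012.
\bibitem{song} Z. Song, R. Parr and L. Carin. Revisiting the softmax Bellman operator: new benefits and new perspective. \emph{ICML}, 2019.
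\bibitem{mc} J. M\"uller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

When $d<\infty$, let $\Gamma(y)$ be the largest gap scale that is at most $y$, and let $\Gamma(y)=0$ if there is none. Thus $\Gamma(y)\le y$ for $y\ge0$, and $\Gamma$ takes at most $d$ positive values. Theorems~\ref{thm:ampi} and~\ref{thm:fixed} both reduce to the following lemma on sequences.

\begin{lemma}\label{lem:scalar}
Let $d<\infty$ and $q\le\alpha\le1$. Let $\ell\ge1$ and $\ell'\ge0$ be integers, and let $\vartheta\ge0$ satisfy
\[
\vartheta\le\min\{\alpha^\ell,1/(8H)\},\qquad2\vartheta q^{\ell'}\le\alpha^{\ell+\ell'} .
\]
Suppose that nonnegative sequences $(x_t)$ and $(\eta_t)$ satisfy, for all $t\ge0$,
\begin{align}
x_{t+1}&\le\alpha x_t+\eta_{t+1},\label{eq:S}\\
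x_{t+1}&\le qx_t+(1-q)H\,\Gamma(4x_t)+\eta_{t+1},\label{eq:F}\\
x_{t+\ell}&\le\vartheta x_t+\sum_{i=t+1}^{t+\ell}\alpha^{t+\ell-i}\eta_i.\label{eq:W}
\end{align}
Put $K_0=d(\ell+\ell'+1)$ and $W_k=\alpha^{\min(k,K_0)}q^{(k-K_0)_+}$. Then
\[
x_N\le W_Nx_0+2\sum_{t=1}^NW_{N-t}\,\eta_t .
\]
\end{lemma}

\begin{proof}
Call $\Gamma(4x_t)$ the level of $t$. Split $\{0,\dots,N-1\}$ into intervals from right to left, as follows. Given a right end $v$, initially $N-1$, extend the interval to the left for as long as the level does not exceed that of $v$. The next right end then has a strictly larger level. Hence at most $d$ intervals have a right end of positive level.

Consider an interval $[p,v]$ whose right end has level $\mu$. We shall choose multipliers $\kappa_p,\dots,\kappa_v\in\{\alpha,q\}$ such that
\begin{equation}\label{eq:block}
x_{v+1}\le\kappa_{p,v}\,x_p+2\sum_{t=p+1}^{v+1}\kappa_{t,v}\,\eta_t,
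\qquad\kappa_{t,v}:=\prod_{i=t}^v\kappa_i .
\end{equation}
We shall choose $\alpha$ at most $\ell+\ell'+1$ times, and never if $\mu=0$.

If $\mu=0$, all levels in the interval vanish. Take every $\kappa_i=q$ and use~\eqref{eq:F}. If $\mu>0$ and $v-p<\ell+\ell'$, take every $\kappa_i=\alpha$ and use~\eqref{eq:S}.

In the remaining case put $v'=v-\ell\ge p+\ell'$. All levels in the interval are at most $\mu$, so iterating~\eqref{eq:F} gives
\[
x_{v'}\le H\mu+R,\qquad R:=q^{v'-p}x_p+\sum_{t=p+1}^{v'}q^{v'-t}\eta_t .
\]
Since $\mu\le4x_v$, we have $\vartheta H\mu\le x_v/2$. By~\eqref{eq:W},
\[
x_v\le\tfrac12x_v+\vartheta R+\sum_{t=v'+1}^v\alpha^{v-t}\eta_t .
\]
Subtract $x_v/2$ and apply~\eqref{eq:S} once:
\[
x_{v+1}\le2\alpha\vartheta R+2\sum_{t=v'+1}^{v+1}\alpha^{v+1-t}\eta_t .
\]
Take $\kappa_i=\alpha$ for $i\ge v'-\ell'$ and $\kappa_i=q$ otherwise. The coefficient of $x_p$ is
\[
2\alpha\vartheta q^{v'-p}\le\alpha^{\ell+\ell'+1}q^{v'-p-\ell'}=\kappa_{p,v}.
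\]
For $p<t\le v'$ the coefficient of $\eta_t$ is $2\alpha\vartheta q^{v'-t}\le2\alpha^{\ell+1}q^{v'-t}\le2\kappa_{t,v}$. For $t>v'$ it equals $2\kappa_{t,v}$. This proves~\eqref{eq:block}.

The coefficient of $x_p$ in~\eqref{eq:block} carries no factor $2$. Composing these inequalities therefore gives
\[
x_N\le\kappa_{0,N-1}x_0+2\sum_{t=1}^N\kappa_{t,N-1}\eta_t .
\]
We chose $\alpha$ at most $K_0$ times in all, and $q\le\alpha$. So a product of $k$ of the multipliers is at most $W_k$.
\end{proof}

\subsection{Convergence rates for AMPI}

We treat the gaps as costs. Let $g^\pi(s)=\sum_a\pi(a|s)g(s,a)$ and
\[
\cC^\pi u:=g^\pi+\gamma P^\pi u,\qquad\cC u:=\min_\pi\cC^\pi u .
\]
Then $V^*-\cT^\pi V=\cC^\pi(V^*-V)$, and the fixed point of $\cC^\pi$ is $J^\pi:=V^*-V^\pi\ge0$. Both operators are monotone, and adding a constant $c$ to the argument adds $\gamma c$ to the result. Every state has an action of gap zero, so $\cC u\le\gamma\|u\|$.

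The identity $(\cC^\pi)^ku=\cC^\pi u+\sum_{i=1}^{k-1}(\gamma P^\pi)^i(\cC^\pi u-u)$ shows that, for a constant $\zeta\ge0$ and $1\le k\le\infty$,
\begin{equation}\label{eq:tele}
\cC u\le u\ \text{ and }\ \cC^\pi u\le\cC u+\zeta\quad\Longrightarrow\quad(\cC^\pi)^ku\le\cC u+H\zeta .
\end{equation}

Define constants $c_t$ and shifted errors $u_t$ by
\[
c_0=(1+\gamma)H\|V_0-V^*\|,\quad c_{t+1}=qc_t+H\delta_{t+1},\quad u_t=V^*-V_t+c_t,\quad x_t=\|u_t\| .
\]
Also put $\nu_t(s,a):=g(s,a)+\gamma P_{sa}u_t-\cC u_t(s)\ge0$. The greedy condition in~\eqref{eq:ampi} gives
\begin{equation}\label{eq:greedy}
\sum_a\pi_{t+1}(a|s)\,\nu_t(s,a)=(\cC^{\pi_{t+1}}u_t-\cC u_t)(s)\le\|\epsilon'_{t+1}\| .
\end{equation}

\begin{lemma}\label{lem:shift}
We have $x_0\le2H\|V_0-V^*\|$ and $\Err_N\le\max(x_N,c_N)$. For every $t\ge0$:
\begin{itemize}
\item[(i)] $u_t\ge0$ and $\cC u_t\le u_t$;
\item[(ii)] $u_{t+1}\le(\cC^{\pi_{t+1}})^mu_t+2H\delta_{t+1}$;
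\item[(iii)] $u_{t+1}\le\cC u_t+2H\delta_{t+1}$, and hence $x_{t+1}\le\gamma x_t+2H\delta_{t+1}$;
\item[(iv)] if $d<\infty$, then $x_{t+1}\le qx_t+(1-q)H\,\Gamma(4x_t)+3H\delta_{t+1}$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound on $x_0$ follows from $1+(1+\gamma)H=2H$. Statement (i) holds for $t=0$, because $c_0\ge\|V_0-V^*\|$ and
\[
\cC u_0-u_0\le(1+\gamma)\|V_0-V^*\|-(1-\gamma)c_0=0 .
\]

Assume (i) at time $t$. Write $\pi=\pi_{t+1}$, $\epsilon=\epsilon_{t+1}$, $\xi=\|(I-\gamma P^\pi)\epsilon\|$, $\zeta=\|\epsilon'_{t+1}\|$ and $\delta=\xi+\zeta$. Put $y=(\cC^\pi)^mu_t$. Since $\|\epsilon\|\le H\xi$,
\begin{equation}\label{eq:step}
u_{t+1}=y-\epsilon+H\delta\le y+H\xi+H\delta .
\end{equation}
By (i) and~\eqref{eq:greedy}, $\cC^\pi y-y=(\gamma P^\pi)^m(\cC^\pi u_t-u_t)\le q\zeta$. Hence
\[
\cC^\pi u_{t+1}-u_{t+1}=\cC^\pi y-y+(I-\gamma P^\pi)\epsilon-\delta\le q\zeta+\xi-\delta\le0 .
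\]
So $\cC u_{t+1}\le u_{t+1}$, and iterating $\cC^\pi$ gives $u_{t+1}\ge J^\pi\ge0$. This proves (i) at time $t+1$, and also $\|V^{\pi_{t+1}}-V^*\|\le x_{t+1}$. Since $-c_N\le V^*-V_N\le x_N$, the bound on $\Err_N$ follows.

Statement (ii) follows from~\eqref{eq:step}. Statement (iii) follows from~\eqref{eq:step} and $y\le\cC u_t+H\zeta$, which is~\eqref{eq:tele}.

For (iv), we claim that every action satisfies
\[
g(s,a)\le\Gamma(4x_t)+2\nu_t(s,a).
\]
This is clear if $g(s,a)=0$. If $0<g(s,a)\le2x_t$, the scale of this gap is at most $4x_t$, so $g(s,a)\le\Gamma(4x_t)$. If $g(s,a)>2x_t$, then $u_t\ge0$ and $\cC u_t\le x_t$ give $\nu_t(s,a)\ge g(s,a)-x_t\ge g(s,a)/2$.

Averaging the claim and using~\eqref{eq:greedy} yields $g^\pi\le\Gamma(4x_t)+2\zeta$. Therefore
\[
y=(\gamma P^\pi)^mu_t+\sum_{i<m}(\gamma P^\pi)^ig^\pi\le qx_t+(1-q)H\,\Gamma(4x_t)+2H\zeta .
\]
Together with~\eqref{eq:step} this gives (iv).
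\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ampi}]
\textbf{The finite-time bound.} We have
\begin{equation}\label{eq:c}
c_N\le2Hq^N\|V_0-V^*\|+H\sum_{t=1}^Nq^{N-t}\delta_t ,
\end{equation}
which is at most the right side of~\eqref{eq:main}. It remains to bound $x_N$. If $m=1$ or $d=\infty$, then $w_k=\gamma^k$ and Lemma~\ref{lem:shift}(iii) suffices.

Otherwise $q\le\gamma^2$. Apply Lemma~\ref{lem:scalar} with
\[
\alpha=\gamma,\quad\ell=\lceil\log_{1/\gamma}(8H)\rceil,\quad\ell'=\lceil\log_{1/\gamma}2\rceil,\quad\vartheta=\gamma^\ell,\quad\eta_t=3H\delta_t .
\]
The conditions on $\vartheta$ hold because $\gamma^\ell\le1/(8H)$ and $2q^{\ell'}\le2\gamma^{2\ell'}\le\gamma^{\ell'}$. Lemma~\ref{lem:shift}(iii) gives~\eqref{eq:S} and, after iteration,~\eqref{eq:W}. Lemma~\ref{lem:shift}(iv) gives~\eqref{eq:F}. Finally $K_0\le K$, so $W_k\le w_k$. This proves~\eqref{eq:main}. Since $(w_k)$ is summable, $\delta_t\to0$ implies $\Err_N\to0$.

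\textbf{The rates.} For (A), choose $\rho$ with $q<\rho<\liminf r_t/r_{t-1}$. The positive sequence $r_t\rho^{-t}$ is eventually nondecreasing. So there is a constant $C$ with $r_t\le C\rho^{-(N-t)}r_N$ for all $1\le t\le N$. As $K<\infty$, we have $\sum_kw_k\rho^{-k}<\infty$. Hence the sum in~\eqref{eq:main} is $\cO(r_N)$, and $w_N=\cO(\rho^N)=\cO(r_N)$.

For (B), use $w_k\le(\gamma/q)^Kq^k$. For (C), use $w_k=0$ for $k>K$.
\end{proof}

\subsection{Convergence rates for reg-MPI}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $\pi=\pi_{t+1}$. Comparing $\pi$ with an unregularized greedy policy gives $\cT^\pi V_t\ge\cT^*V_t-2\lambda_t$. So we may take $\epsilon'_{t+1}=2\lambda_t$. Expanding the affine map $(\cT^\pi_{\Omega_t})^m$ gives
\[
\epsilon_{t+1}=-\sum_{i<m}(\gamma P^\pi)^i\Omega_t(\pi),\qquad
(I-\gamma P^\pi)\epsilon_{t+1}=-\big(I-(\gamma P^\pi)^m\big)\Omega_t(\pi).
\]
The last function has norm at most $2\lambda_t$. Thus $\delta_{t+1}\le4\lambda_t$, and Theorem~\ref{thm:ampi} applies with $r_t=4\lambda_{t-1}$. In case (A) the ratios $\lambda_t/\lambda_{t-1}$ are bounded away from zero, so $\lambda_{N-1}=\cO(\lambda_N)$.
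\end{proof}

\subsection{Convergence rates on fixed state and action sets}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The bound on $j$ follows from $\log(1/\gamma)\ge1/H$. For each deterministic policy $\sigma$, put $\phi_t(\sigma):=\|(u_t-J^\sigma)_+\|\le x_t$. Lemma~\ref{lem:shift}(i) and (iii) give
\begin{equation}\label{eq:phi1}
\phi_{t+1}(\sigma)\le\phi_t(\sigma)+2H\delta_{t+1}.
\end{equation}

\textbf{Step 1: one of these potentials is large and contracts.} We show that for every $t$ there is a deterministic policy $\sigma_t$ with
\begin{equation}\label{eq:phi2}
x_t\le2H\phi_t(\sigma_t),\qquad\phi_{t+1}(\sigma_t)\le q\,\phi_t(\sigma_t)+6H^3\delta_{t+1}.
\end{equation}
Put $\theta=x_t/(2H^2)$ and $F(s)=\{a:\nu_t(s,a)\le\theta\}$. This set contains an action $a^\circ$ with $\nu_t(s,a^\circ)=0$. Let $\sigma_t$ be a deterministic policy that \emph{maximizes} the discounted cost in the MDP restricted to the sets $F(s)$, and write $J=J^{\sigma_t}$. The Bellman equation of that problem gives
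\begin{equation}\label{eq:worst}
g(s,a)+\gamma P_{sa}J\le J(s)\qquad(a\in F(s)).
\end{equation}

Since $\cC^{\sigma_t}u_t\le\cC u_t+\theta$, implication~\eqref{eq:tele} with $k=\infty$ gives $J\le\cC u_t+H\theta$. Consequently
\[
-H\theta\le u_t-J\le x_t,\qquad\phi_t(\sigma_t)\ge x_t-\gamma x_t-H\theta=\frac{x_t}{2H}.
\]
This is the first inequality in~\eqref{eq:phi2}.

For $a\notin F(s)$, apply~\eqref{eq:worst} to $a^\circ$:
\begin{align*}
g(s,a)+\gamma P_{sa}J-J(s)
&\le\nu_t(s,a)+\gamma(P_{sa^\circ}-P_{sa})(u_t-J)\\
&\le\nu_t(s,a)+(2H^2+H)\theta\le4H^2\nu_t(s,a).
\end{align*}
For $a\in F(s)$ the left side is nonpositive. By~\eqref{eq:greedy}, the policy $\pi=\pi_{t+1}$ therefore satisfies $\cC^\pi J-J\le4H^2\delta_{t+1}$. Thus
\[
(\cC^\pi)^mu_t-J=(\gamma P^\pi)^m(u_t-J)+\sum_{i<m}(\gamma P^\pi)^i(\cC^\pi J-J)\le q\,\phi_t(\sigma_t)+4H^3\delta_{t+1}.
\]
Lemma~\ref{lem:shift}(ii) now gives the second inequality in~\eqref{eq:phi2}.

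\textbf{Step 2: counting.} Put $\ell=|\cA|^{|\cS|}j$. Some policy $\sigma$ occurs at least $j+1$ times among $\sigma_t,\dots,\sigma_{t+\ell}$. Let $v$ be the last such time. Use~\eqref{eq:phi2} at the occurrences of $\sigma$ and~\eqref{eq:phi1} at the other times:
\[
x_v\le2H\phi_v(\sigma)\le2Hq^jx_t+12H^4\sum_{i=t+1}^v\delta_i .
\]
Here $2Hq^j\le1/(8H)$. Continue from $v$ to $t+\ell$ with Lemma~\ref{lem:shift}(iii). This proves~\eqref{eq:W} for $\alpha=1$, $\vartheta=1/(8H)$ and $\eta_t=12H^4\delta_t$.

Inequalities~\eqref{eq:S} and~\eqref{eq:F} hold for these choices by Lemma~\ref{lem:shift}. So Lemma~\ref{lem:scalar} applies with $\ell'=0$ and $K_0=K'$. Its conclusion, together with~\eqref{eq:c}, proves the bound for AMPI. The statement for reg-MPI follows from Theorem~\ref{thm:reg}.
\end{proof}

\subsection{Convergence rates for the entropy}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
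Put $z_t=V_t-V^*$, which tends to zero by Theorem~\ref{thm:reg}. Put $D_t=\tau_t\mathcal H(\pi_{t+1})-g^{\pi_{t+1}}$. Then
\begin{gather}
\pi_{t+1}(a|s)\propto\exp\big((-g(s,a)+\gamma P_{sa}z_t)/\tau_t\big),\label{eq:boltz}\\
z_{t+1}=(\gamma P^{\pi_{t+1}})^mz_t+\sum_{i<m}(\gamma P^{\pi_{t+1}})^iD_t .\label{eq:z}
\end{gather}

Under the hypothesis of (A) we have $\beta_{t-1}=\cO(\beta_t)$, and the following fact holds.
\begin{itemize}
\item[$(*)$] Suppose $y_t,b_t\ge0$ and $y_{t+1}\le(q+o(1))y_t+b_t\beta_t$. Then $y_{t+1}/\beta_t$ is bounded if $b_t$ is bounded, and tends to zero if $b_t$ does.
\end{itemize}
Indeed, $Y_t=y_t/\beta_{t-1}$ eventually satisfies $Y_{t+1}\le\kappa Y_t+b_t$ for a fixed $\kappa<1$.

In Steps 1 and 2 we prove (B). We also show that, under the hypothesis of (A), there is $c>0$ such that for large $t$,
\begin{equation}\label{eq:three}
\|z_t\|=\cO(\beta_{t-1}),\qquad\min_sD_t(s)\ge-o(\beta_t),\qquad\max_sD_t(s)\ge c\beta_t .
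\end{equation}

\textbf{Step 1: some state has two optimal actions.} Theorem~\ref{thm:reg} gives (B) and the first estimate in~\eqref{eq:three}. Under (A) it follows that $z_t/\tau_t$ is bounded. By~\eqref{eq:boltz}, every optimal action then has probability bounded away from zero, and every other action has probability $\cO(e^{-\Delta/\tau_t})$. So $g^{\pi_{t+1}}=o(\tau_t)$, and the entropy at a state with a tie is bounded away from zero. Since entropy is nonnegative, the other two estimates follow.

\textbf{Step 2: optimal actions are unique.} Let $\bar\pi_t(a|s)\propto e^{-g(s,a)/\tau_t}$. This policy maximizes $\tau_t\mathcal H(\pi)-g^\pi$, and the maximum is
\[
\Psi_t(s)=\tau_t\log\sum_ae^{-g(s,a)/\tau_t}\ge0,\qquad\|\Psi_t\|=\Theta(\beta_t).
\]
Once $\|z_t\|\le\Delta/4$, both $\pi_{t+1}$ and $\bar\pi_t$ put mass at most $p_t:=|\cA|e^{-\Delta/(2\tau_t)}$ outside the optimal action of each state. Their $\ell_1$ distance at each state is then at most $2p_t$. Since $\pi_{t+1}$ maximizes $\tau_t\mathcal H(\pi)-g^\pi+\gamma P^\pi z_t$,
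\begin{equation}\label{eq:D}
0\le\Psi_t-D_t\le\gamma(P^{\pi_{t+1}}-P^{\bar\pi_t})z_t\le2p_t\|z_t\| .
\end{equation}
By~\eqref{eq:z}, for large $t$,
\begin{equation}\label{eq:zrec}
\|z_{t+1}\|\le(q+2Hp_t)\|z_t\|+H\|\Psi_t\| .
\end{equation}
Under (A), fact $(*)$ gives $\|z_t\|=\cO(\beta_{t-1})$. Then~\eqref{eq:D} gives $\|D_t-\Psi_t\|=o(\beta_t)$, and~\eqref{eq:three} follows.

Under (B), we have $p_t^4=\cO(\beta_t)=\cO(q^t)$, so $\sum_tp_t<\infty$. Divide~\eqref{eq:zrec} by $q^{t+1}$. The product $\prod_t(1+2Hp_t/q)$ and the sum $\sum_tq^{-t}\|\Psi_t\|$ both converge, so $q^{-t}\|z_t\|$ is bounded.

\textbf{Step 3: the lower bound in (A).} Let $y_t=\|(-z_t)_+\|$. By~\eqref{eq:z} and~\eqref{eq:three}, $y_{t+1}\le qy_t+o(\beta_t)$. Fact $(*)$ gives $y_t=o(\beta_{t-1})=o(\beta_t)$. Separating the term $i=0$ in~\eqref{eq:z} now gives $z_{t+1}\ge D_t-o(\beta_t)$. Hence $\|z_{t+1}\|\ge c\beta_t/2$ for large $t$.
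\end{proof}

\subsection{Lower bounds}

In the examples below, rewards are the negatives of nonnegative costs, and every state has an action of cost zero. So $V^*=0$, the costs are the gaps, and $e_t:=-V_t$ evolves under the operators $\cC^\pi$. States with fewer actions than stated receive duplicates.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(A)]
Take one state with two actions of cost zero. The policy is always uniform and $\lambda_t=\tau_t\log2$. Hence $V_{t+1}=qV_t+(1-q)H\lambda_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(B)]
If $m=\infty$ and $N>n$ there is nothing to prove, so exclude this case. Put $b=\lceil\log_{1/\gamma}H\rceil$, so that $n=db$ and $\gamma^{b-1}>1-\gamma$. Choose $\theta\in(0,\gamma)$ with $\theta^{b-1}\ge1-\gamma$. For $1\le i\le n$ put
\[
g_i=\theta^{b\lceil i/b\rceil},\qquad p_i=(1-g_i\theta^{-i})/\gamma\in[0,1].
\]
The $g_i$ take $d$ values, and $g_i+\gamma p_i\theta^i=\theta^i$.

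The states are an absorbing sink of cost zero and $0,1,\dots,n'$. Here $n'=n+m(N-n)$ if $N>n$, and $n'=n$ otherwise. The action \emph{go} costs zero and moves from $i$ to $i-1$, or from $0$ to the sink. Each state $1\le i\le n$ also has an action \emph{stay}. It costs $g_i$, remains at $i$ with probability $p_i$, and otherwise moves to the sink. Set $e_0=0$ at the sink, $e_0(i)=\theta^i$ for $0\le i\le n$, and $e_0(i)=\gamma^{i-n}\theta^n$ for $i>n$.

We claim that for $0\le t\le n$,
\[
e_t(i)=0\quad(i<t),\qquad e_t(i)=e_0(i)\quad(i\ge t).
\]
Assume this for some $t<n$. At a state $i\le t$, \emph{go} has value zero and is chosen. The value there becomes zero in the first sweep and remains zero. At a state $t<i\le n$, \emph{stay} has value $\theta^i$ and \emph{go} has value $\gamma\theta^{i-1}>\theta^i$. So \emph{stay} is chosen, and the value does not change. The values at states $i>n$ then do not change either. This proves the claim.

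For $N\le n$ we get $e_N(N)=\theta^N$. From iteration $n+1$ on, every state chooses \emph{go}. So for $N>n$ we get $e_N(n')=q^{N-n}\theta^n$. Let $\theta$ increase to $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(C)]
The MDP is a stack of $3$-cycles. An oscillation in one cycle keeps the next cycle on a suboptimal action, and leaves it with a larger oscillation.

\textbf{Construction.} The states are $(j,i)$ with $0\le j\le L$ and $i\in\{0,1,2\}$. The moves $(j,2)\to(j,1)\to(j,0)$ are forced and cost zero. At $(j,0)$ the action \emph{loop} costs zero and leads to $(j,2)$. For $j\ge1$ the state $(j,0)$ also has three \emph{exit} actions, one to each state $(j-1,i)$. They have a common cost $g_j>0$, chosen below. Set
\[
e_0(j,0)=1,\qquad e_0(j,1)=0,\qquad e_0(j,2)=1 .
\]

Let $h^j_k$ be $\gamma^{-k}$ times the value of $e$ at $(j,0)$ after $k$ sweeps, and put $h^j_{-1}=0$ and $h^j_{-2}=1$. After $k$ sweeps the rescaled value at $(j,i)$ is $h^j_{k-i}$. In sweep $k$,
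\[
h^j_k=h^j_{k-3}\ \text{ under \emph{loop}},\qquad
h^j_k=g_j\gamma^{-k}+h^{j-1}_{k-1-i}\ \text{ under exit }i .
\]
Iteration $t$ selects the smallest option at $k=2t-1$ and repeats that action at $k=2t$. Layer $j$ does not depend on higher layers.

\textbf{Induction hypothesis.} For a given layer write $a_t=h_{2t-1}$ and $b_t=h_{2t}$, with $a_0=0$ and $b_t=1$ for all $t\le0$. We show that the costs can be chosen so that each layer has a time $T\ge0$ with these properties:
\begin{itemize}
\item[(P1)] $(b_t)_{t\le T}$ is nondecreasing, and $a_t<b_{t-2}$ for $0\le t\le T$;
\item[(P2)] the layer chooses \emph{loop} in every iteration $t>T$.
\end{itemize}
Put $D=b_T-a_T$, which is positive by (P1). By (P2), from index $2T-2$ on the sequence $h$ repeats the pattern $b_{T-1},a_T,b_T$. Layer $0$ has these properties with $T=0$ and $D=1$.

\textbf{Induction step.} Suppose a layer satisfies (P1) and (P2), and let $g$ be the exit cost of the next layer. At the start of iteration $t\ge1$ the exits read $h_{2t-4}$, $h_{2t-3}$ and $h_{2t-2}$. Put $t^*=\min(t-1,T)$. The unique smallest of these three numbers is $a_{t^*}$, and the same exit reads $b_{t^*}$ in the second sweep. So the best exit produces the pair
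\[
A_t=g\gamma^{1-2t}+a_{t^*},\qquad B_t=g\gamma^{-2t}+b_{t^*}.
\]
Put $A_0=0$, and $B_t=1$ for $t\le0$. The sequence $(B_t)$ is nondecreasing.

Take an integer $T'\ge T+3$ and set $g=\gamma^{2T'}D/(1-\gamma^3)$. For $1\le t\le T+2$, property (P1) gives
\[
a_{t^*}<b_{t^*-2}\le b_{\min(t-3,T)}\le B_{t-2}.
\]
The strict inequality does not involve $g$. So we can fix $T'$ so large that $A_t<B_{t-2}$ for these finitely many $t$. For $t\ge T+3$,
\[
B_{t-2}-A_t=D-g\gamma^{1-2t}(1-\gamma^3)=D\big(1-\gamma^{2(T'-t)+1}\big).
\]
This is positive for $t\le T'$ and negative for $t>T'$.

If the new layer has exited in all iterations before $t$, then \emph{loop} offers $B_{t-2}$ at iteration $t$. Hence the layer exits in iterations $1,\dots,T'$ and loops in iteration $T'+1$. It keeps looping afterwards. Indeed, for $t\ge T'+2$ the offer of \emph{loop} is, by induction, one of $B_{T'-1}$, $A_{T'}$ and $B_{T'}$. Each is at most $B_{T'}<A_{T'+2}\le A_t$.

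The new layer therefore satisfies (P1) and (P2) with time $T'$. Moreover
\[
D'=B_{T'}-A_{T'}=D\Big(1+\frac{1-\gamma}{1-\gamma^3}\Big)\ge\frac43D,\qquad
B_{T'}\ge\frac{D}{1-\gamma^3}\ge\frac{HD}3 .
\]

\textbf{Conclusion.} Layer $L-1$ has $D\ge(4/3)^{L-1}$. The repeating pattern of layer $L$ thus contains a number that is at least $\frac H3(4/3)^{L-1}=\frac H4(4/3)^L$. For all large $N$, one of the three states of that layer carries $\gamma^{2N}$ times this number.
\end{proof}

\end{document}
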